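\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Proc}{\mathit{Proc}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\msg}{\mathrm{msg}}
\newcommand{\Msg}{\mathrm{Msg}}
\newcommand{\tr}{\triangleright}

\begin{document}
\title{On quiescent monitoring of asynchronous systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\section{Introduction}

A process of a distributed system knows only its causal past. Some
requirements can still be checked at runtime, because every violation
shows up in the past of a single event. For executions modelled by
Mazurkiewicz traces this is the notion of \emph{local safety} of Diekert
and Gastin~\cite{DG09}, on which Diekert and Muscholl~\cite{DM12} built a
theory of distributed monitoring. Other requirements, such as the absence
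of a race, relate events that may never be seen together by any process.
One remedy is an external observer to which the processes send reports.

We ask when the reporting can come to an end. Call a monitor
\emph{quiescent} if it sends finitely many reports in every execution,
finite or infinite. The decision to report may be an arbitrary function of
the causal past, and a report may contain this entire past. The observer
sends nothing back, and must tell from the reports whether the property
holds. The simplest quiescent monitors watch finitely many locally safety
languages and raise an alarm when one of them is violated. They handle the
Boolean combinations of such languages. Are general quiescent monitors
stronger, and can one decide whether a property has one? Since something
is usually known about the system, we treat these questions as separation
problems: the observer has to distinguish a language $L_0$ from a language
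$L_1$, and other traces do not matter.

Over infinite words, Boolean combinations of safety languages are the
obligation properties of Manna and Pnueli~\cite{MP90}. Staiger and
Wagner~\cite{SW74} showed that the regular ones are exactly the regular
sets in $G_\delta\cap F_\sigma$. For traces, Chaturvedi and
Gelderie~\cite{CG14} characterized the Boolean closure of \emph{global}
reachability properties by weak word automata, which read a linearization
of the whole execution. In the local setting, single locally safety
languages are characterized in~\cite{SEM03,DM12}, and countable unions of
them are studied in~\cite{DM12}. We are not aware of work on the finite
combinations in between. Counting the messages sent to a coordinator is
common for numerical functions of data streams~\cite{CMY11}, where the
sites have no shared actions through which to exchange knowledge.

Our main result is that two recognizable languages of finite or infinite
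traces are separated by a quiescent monitor if and only if they are
separated by a Boolean combination of locally safety languages. So
quiescence can always be achieved with finite memory and a bounded number
of messages of bounded size. The condition is decidable over every
distributed alphabet, and in polynomial time for deterministic input
automata and a fixed number of processes. For disjoint recognizable
languages of finite traces we obtain a gap: the number of reports needed
is either bounded or linear in the length of the execution. We also show
that the Staiger--Wagner theorem fails for the local version of
$G_\delta\cap F_\sigma$ from~\cite{DM12}. Finally, it is decidable whether
a recognizable language is a union of \emph{finitely many} locally safety
languages, but it is undecidable, with the alphabet as part of the input,
whether it is a union of \emph{two}.

\section{Preliminaries}

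We follow the notation of~\cite{DM12} and refer to~\cite{DR95} for
background. Let $\Proc$ be a set of $n\ge1$ processes. Each letter $a$ of a
finite alphabet $\Sigma$ has a non-empty domain $\dom(a)\subseteq\Proc$,
and letters with disjoint domains are \emph{independent}. We write $\M$
for the monoid of finite traces, $\R$ for the set of finite and infinite
(real) traces, and $\le$ for the prefix order. Traces are labelled partial
orders of \emph{events}. An event \emph{involves} the processes in the
domain of its label, and $\dom(t)$ is the set of processes involved in $t$.

A finite trace is \emph{prime} if it has exactly one maximal event, its
\emph{top}. The set of primes is $\P$, and $\P(x)$ is the set of prime
prefixes of $x$. Thus $\P(x)$ consists of the pasts of the events of $x$.
Traces $x,y$ with a common upper bound are \emph{coherent}. They have a
join $x\sqcup y$, and $\P(x\sqcup y)=\P(x)\cup\P(y)$.

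A language $L\subseteq\R$ is \emph{recognizable} if its linearizations
form a regular language of finite and infinite words. This is effectively
equivalent to definability in monadic second-order logic (MSO) over the
partial order~\cite{EM96}. Sets $U\R$ with $U\subseteq\P$ are
\emph{prime-open}, and their complements are \emph{prime-closed}. A
\emph{locally safety language} is a recognizable prime-closed set. Boolean
combinations are always finite. A set $K$ \emph{separates} $L_0$ from $L_1$
if $L_0\subseteq K$ and $K\cap L_1=\emptyset$.

For $t\in\M$ and $X\subseteq\Proc$, the \emph{view} $\partial_X t$ is the
least prefix of $t$ containing all events that involve a process of $X$.
The processes from which $X$ hears during $t$ form the set
$\src(t,X)=X\cup\dom(\partial_Xt)$. The map $\src(t,\cdot)$ preserves
unions, and
\begin{equation}\label{eq:view}
 \partial_X(st)=(\partial_{\src(t,X)}s)(\partial_Xt),\qquad
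 \src(st,X)=\src(s,\src(t,X)).
\end{equation}
For $w\in\P$ let $t\tr w=(\partial_{\dom(w)}t)\,w$. This prime is the past
of the top of $w$ in the trace $tw$. We have $(st)\tr w=s\tr(t\tr w)$ and
$\dom(t\tr w)=\src(t,\dom(w))$. Moreover, for $u\in\R$,
\begin{equation}\label{eq:primes}
 \P(tu)=\P(t)\cup\{t\tr w\mid w\in\P(u)\}.
\end{equation}

A \emph{deterministic asynchronous automaton} has a finite set of local
states and an initial state for each process. Each letter $a$ acts by a
partial function on the tuple of local states of $\dom(a)$. We use the
following form of Zielonka's theorem~\cite{Zie87}.

\begin{theorem}[{\cite{SEM03}, \cite[Sec.~3]{DM12}}]\label{thm:zie}
For every non-empty locally safety language one can construct a
deterministic asynchronous automaton that has a run on exactly the traces
of this language.
\end{theorem}

\begin{remark}\label{rem:zie}
We need a standard consequence. For a right congruence $\approx$ of finite
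index on $\M$ one can construct a deterministic asynchronous automaton,
with a run on every trace, such that for each non-empty $X$ the local
states of $X$ after $t$ determine the class of $\partial_Xt$. Indeed, add a
letter $\#_{X,C}$ with domain $X$ for every $X$ and every class $C$. Apply
Thm.~\ref{thm:zie} to the traces whose prime prefixes all lie in $\M$ or in
one of the sets $C\#_{X,C}$. Then $\#_{X,C}$ is enabled after $t\in\M$
exactly when $\partial_Xt\in C$.
\end{remark}

\section{Quiescent monitors}

Whatever an event sends is a function of its past. A monitor is therefore
most informative if each report is that past itself, and it only remains
to say which events report.

\begin{definition}
A \emph{monitor} is an arbitrary set $E\subseteq\P$. Its \emph{reports} on
$x\in\R$ are the elements of $E(x)=E\cap\P(x)$. It is \emph{quiescent} if
$E(x)$ is finite for all $x\in\R$, and \emph{bounded} if $|E(x)|$ has a
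finite bound independent of $x$. It \emph{separates} $L_0$ from $L_1$ if
$E(x)\ne E(y)$ for all $x\in L_0$ and $y\in L_1$.
\end{definition}

To monitor a property $L$ on a system whose executions lie in $S$, one
takes $L_0=S\cap L$ and $L_1=S\setminus L$. We say that a report is
\emph{on} the process $\alpha$ if its top involves $\alpha$. The reports on
$\alpha$ in a given trace form a chain.

\begin{lemma}\label{lem:easy}
If a Boolean combination of prime-open sets separates $L_0$ from $L_1$,
then so does a bounded monitor.
\end{lemma}

\begin{proof}
Let the sets be $U_1\R,\dots,U_k\R$, and let $E$ consist of the minimal
elements of each $U_i$. Then $E(x)$ determines which sets $U_i\R$ contain
$x$. Minimal elements of $U_i$ are incomparable, so at most one of those in
$\P(x)$ is on any given process. Hence $|E(x)|\le kn$. \qed
\end{proof}

From now on $L_0,L_1\subseteq\R$ are recognizable. For $s,t\in\M$ write
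$s\equiv t$ if $su\in L_i\Leftrightarrow tu\in L_i$ for all $u\in\R$ and
$i\in\{0,1\}$. This is a computable right congruence. It has finite index,
which we denote by $q$.

The reports of a bounded recognizable monitor can be replaced by messages
from a finite set.

\begin{lemma}\label{lem:msg}
Given a recognizable monitor $E$ and a bound on its number of reports, one
can construct a map $\msg$ from $E$ to a finite set, with recognizable
fibres, such that the sets $\Msg(x)=\{\msg(p)\mid p\in E(x)\}$ satisfy:
\begin{enumerate}
\item If $E$ separates $L_0$ from $L_1$, then $\Msg(x)\ne\Msg(y)$ for all
 $x\in L_0$, $y\in L_1$.
\item If $\Msg(y)\subseteq\Msg(x)$, then $\Msg(y)=\Msg(x')$ for some finite
 $x'\le x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s\approx t$ if $s\equiv t$ and
$(\partial_Xs)^{-1}E=(\partial_Xt)^{-1}E$ for all $X\subseteq\Proc$.
By~\eqref{eq:view} this is a computable right congruence of finite index.
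If $s\approx t$, then $s\tr w\in E\Leftrightarrow t\tr w\in E$ for all
$w\in\P$. Take the automaton of Remark~\ref{rem:zie} for $\approx$, and let
$c_\alpha(p)$ be the number of reports on $\alpha$ in $E(p)$. For $p\in E$
we let $\msg(p)$ consist of the label $a$ of the top of $p$, the vector
$(c_\alpha(p))_{\alpha\in\Proc}$, and the local states of $\dom(a)$ after
$p$. The range is finite and the fibres are MSO-definable.

If $p,p'\in E(x)$ and $p$ is on $\alpha$, then $p\le p'$ holds exactly when
$c_\alpha(p)\le c_\alpha(p')$. So $\Msg(x)$ tells which messages come from
maximal reports. Let $z=\bigsqcup E(x)$, and let $X$ be the set of
processes involved in the maximal events of $z$. Then $z=\partial_Xz$, and
the local states of $X$ after $z$ appear in the messages of the maximal
reports. Hence $\Msg(x)$ determines the $\approx$-class of $z$. (If there
is no message, then $z$ is empty.)

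For the first claim, suppose that $x\in L_0$ and $y\in L_1$ have the same
messages. Write $x=zu$ and $y=z'v$ with $z=\bigsqcup E(x)$ and
$z'=\bigsqcup E(y)$. Then $z\approx z'$, so $zv\in L_1$. For $w\in\P(v)$ we
have $z'\tr w\notin E$, and thus $z\tr w\notin E$. By~\eqref{eq:primes},
$E(zv)=E(z)=E(x)$, so $E$ does not separate.

For the second claim, let $x'$ be the join of those reports of $x$ whose
message lies in $\Msg(y)$. Clearly $\Msg(y)\subseteq\Msg(x')$. Let
$p\in E(x')$ be on $\alpha$, and put $k=c_\alpha(p)$. Since $p$ is below a
report with message in $\Msg(y)$, the trace $y$ has at least $k$ reports on
$\alpha$. The message of the $k$-th one occurs in $x$, where only $p$ can
have sent it. Hence $\msg(p)\in\Msg(y)$. \qed
\end{proof}

For each message $\mu$, the set
$\{x\mid\mu\notin\Msg(x)\}$ is the complement of $\msg^{-1}(\mu)\R$, so it
is a locally safety language. These languages may have to count modulo an
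integer even when $L_0$ and $L_1$ do not.

\begin{example}\label{ex:fo}
Let $\dom(b)=\{\alpha,\beta\}$, $\dom(c)=\{\alpha,\gamma\}$,
$\dom(e)=\{\beta\}$ and $\dom(f)=\{\gamma\}$. The languages
$L_0=(bc)^+ef$ and $L_1=(bc)^+bef$ are first-order definable. We have
\[
 (bc)^kef=(bc)^{k-1}be\sqcup(bc)^kf,\qquad
 (bc)^kbef=(bc)^kbe\sqcup(bc)^kf,
\]
so reporting the first $e$ and the first $f$ separates them. However, a
prime-open set contains a join exactly when it contains one of the two
operands, and a first-order language cannot distinguish $(bc)^{k-1}be$
from $(bc)^kbe$ for large $k$. So no Boolean combination of first-order
locally safety languages separates $L_0$ from $L_1$.
\end{example}

\section{A universal monitor}

We define one bounded recognizable monitor that separates $L_0$ from $L_1$
whenever some quiescent monitor does. It stays silent at events that
complete many loops among the same processes. Put $N=2n^2+n+1$.

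\begin{definition}
A prime $p$ is \emph{repetitive} if there are primes
$p_0<p_1<\dots<p_N=p$ with $p_0\equiv p_1\equiv\dots\equiv p_N$ such that
the traces $p_{k-1}^{-1}p_k$, for $1\le k\le N$, all have the same domain.
The monitor $E_\equiv$ consists of the primes that are not repetitive.
\end{definition}

\begin{lemma}\label{lem:bound}
The monitor $E_\equiv$ is effectively recognizable, and in every trace it
has at most $qN^n$ reports on each process.
\end{lemma}

\begin{proof}
Repetitiveness is MSO-definable, since the classes of $\equiv$ are
recognizable.

We claim that a sequence of $N^k$ non-empty sets whose union has at most
$k$ elements contains $N$ consecutive non-empty blocks with equal unions.
This is clear for $k=1$. For $k>1$, cut the sequence into $N$ blocks of
length $N^{k-1}$. Either they all have the same union, or one of the unions
has at most $k-1$ elements and induction applies.

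If a trace had more than $qN^n$ reports on one process, they would include
a chain of $N^n+1$ equivalent primes. The claim, applied to the domains of
their successive quotients, shows that one of these reports is repetitive.
This is a contradiction. \qed
\end{proof}

As in separation results for words, e.g.~\cite{PRZ14}, we take two traces
that $E_\equiv$ confuses and pump them into two traces that a given monitor
confuses. The original traces have the form $zu$ and $zv$, with no report
of $E_\equiv$ after $z$. We insert loops into $z$ until the given monitor
stops reporting. The difficulty is that a loop synchronizes processes. A
loop inserted to silence one event may enter the past of a concurrent
event and make that one report again. So we first look for places where
loops do not interfere.

\subsection{Anchors}

Fix a word $z=a_1\cdots a_m$, which we also read as a trace. For
$0\le j\le m$ put $s_j=a_1\cdots a_j$ and $t_j=a_{j+1}\cdots a_m$. For a
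prime $w$ put $w_j=t_j\tr w$. Then
\begin{equation}\label{eq:split}
 z\tr w=(\partial_{\dom(w_j)}s_j)\,w_j,
\end{equation}
and the two factors are the parts of $z\tr w$ inside and outside $s_j$.

\begin{definition}
The position $j$ is an \emph{anchor} of $w$ in $z$ if the set
$X=\dom(w_j)=\src(t_j,\dom(w))$ satisfies:
\begin{description}
\item[(A1)] For every $Y\subseteq\Proc$, the set $\src(t_j,Y)$ contains $X$
 or is disjoint from $X$.
\item[(A2)] There is $d\in\M$ with $\dom(d)\subseteq X$ and
 $(z\tr w)\,d\equiv\partial_Xs_j$.
\end{description}
\end{definition}

By (A2), the trace $w_jd$ is a loop among the processes of $X$. By (A1),
whoever hears from one of these processes during $t_j$ hears from all of
them. Both conditions depend on $w$ only through $\dom(w)$ and the class of
$z\tr w$.

\begin{lemma}\label{lem:anchor}
Let $w\in\P$. If $z\tr w'$ is repetitive for every prime $w'\le w$, then
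$w$ has an anchor in $z$.
\end{lemma}

\begin{proof}
We use induction on $|w|$. Let $p_0<\dots<p_N$ witness that $p=z\tr w$ is
repetitive. Write $p_k=p_{k-1}\ell_k$, let $X$ be the common domain of the
$\ell_k$, and let $e_k$ be the top of $p_k$. We view all these traces as
sets of events of $zw$. We first show:
\begin{equation}\label{eq:spread}
 \text{if $k+n\le N$, then every event of $\ell_{k+n}$ is above $e_k$.}
\end{equation}
Let $Z_r$ be the set of processes of $X$ that are involved in some event
$e\ge e_k$ of $p_{k+r}$. Since $p_{k+1}$ is prime, $e_k$ has an immediate
successor in $\ell_{k+1}$, so $Z_0\ne\emptyset$. The trace $\ell_{k+r+1}$
is prime, being a non-empty suffix of a prime, and it has domain $X$. If
$Z_r\ne X$, it therefore has an event involving both a process of $Z_r$
and a process of $X\setminus Z_r$. This event is above $e_k$, so
$Z_r\subsetneq Z_{r+1}$. Thus $Z_{n-1}=X$, which gives~\eqref{eq:spread}.

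Suppose first that $e_{2n^2}$ is not an event of $z$.
By~\eqref{eq:spread}, all events of $\ell_{N-1}$ belong to $w$. Let $w'<w$
be the past of $e_{N-1}$ in $w$. Then $X\subseteq\dom(w')$, and the other
events of $w$ lie in $\ell_N$, so $\dom(w')=\dom(w)$. Moreover,
$z\tr w'=p_{N-1}\equiv p$. By induction $w'$ has an anchor, and this is
also an anchor of $w$.

Now suppose that $e_{2n^2}$ is an event of $z$. We consider the $n+1$
\emph{candidates} $k=0,2n,4n,\dots,2n^2$. Let $j(k)$ be the position of
$e_k$ in the word $z$. The prefix $s_{j(k)}$ contains $p_k$, and
by~\eqref{eq:spread} it contains no event of $\ell_{k+n}$. So the part
$w_{j(k)}$ of $p$ outside $s_{j(k)}$ lies within
$\ell_{k+1}\cdots\ell_N$ and includes $\ell_{k+n}$. Hence
$\dom(w_{j(k)})=X$. By~\eqref{eq:split} we have
$\partial_Xs_{j(k)}=p_kd$ for some $d$ with $\dom(d)\subseteq X$. As
$pd\equiv p_kd$, condition (A2) holds at $j(k)$ for every candidate $k$.

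Say that a process $\alpha$ \emph{spoils} $k$ if
$\src(t_{j(k)},\{\alpha\})$ meets $X$ without containing it. Let $k<k'$ be
candidates such that $\alpha$ spoils $k'$, and choose
$\beta\in X\cap\src(t_{j(k')},\{\alpha\})$. By~\eqref{eq:view}, the view
$\partial_{\{\alpha\}}z$ contains all events of $s_{j(k')}$ that involve
$\beta$. One of them lies in $\ell_{k+2n}$, because $k+2n\le k'$, and it is
above $e_{k+n}$ by~\eqref{eq:spread}. So $\partial_{\{\alpha\}}z$ contains
$\ell_{k+n}$. These events are outside $s_{j(k)}$, hence they belong to
$\partial_{\{\alpha\}}t_{j(k)}$. Thus
$X\subseteq\src(t_{j(k)},\{\alpha\})$, and $\alpha$ does not spoil $k$.

Each process therefore spoils at most one candidate, and some candidate
$k$ is not spoiled at all. Since $\src(t_{j(k)},\cdot)$ preserves unions,
(A1) holds at $j(k)$. \qed
\end{proof}

Choosing anchors as early as possible removes the interference.

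\begin{lemma}\label{lem:disjoint}
Let $i$ and $j$ be the least anchors of $w$ and $w'$ in $z$, respectively.
If $i<j$, then $\dom(w_j)\cap\dom(w'_j)=\emptyset$.
\end{lemma}

\begin{proof}
Put $r=a_{i+1}\cdots a_j$, $Y=\dom(w_j)$, $X'=\dom(w'_j)$ and
$X=\dom(w_i)=\src(r,Y)$. Suppose that $X'$ meets $Y$. We show that $i$ is
an anchor of $w'$, contrary to the choice of $j$.

Condition (A1) for $w'$ at $j$ gives $X'\subseteq Y\subseteq X$. So
$\dom(w'_i)=\src(r,X')$ is a non-empty subset of $X$. It also equals
$\src(t_i,\dom(w'))$, so (A1) for $w$ at $i$ gives $\dom(w'_i)=X$. In
particular, (A1) holds for $w'$ at $i$.

By~\eqref{eq:view} and~\eqref{eq:split} we now have
\[
 \partial_{X'}s_j=(\partial_Xs_i)(\partial_{X'}r),\qquad
 z\tr w=(\partial_Xs_i)(\partial_Yr)\,w_j .
\]
Since $\partial_{X'}r\le\partial_Yr$, we get $z\tr w=(\partial_{X'}s_j)f$
for a suffix $f$ of $w_i$. Let $d$ and $d'$ be given by (A2) for $w$ at
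$i$ and for $w'$ at $j$. Then $\dom(d'fd)\subseteq X$ and
\[
 (z\tr w')\,d'fd\;\equiv\;(\partial_{X'}s_j)fd\;=\;(z\tr w)\,d
 \;\equiv\;\partial_Xs_i .
\]
So (A2) holds for $w'$ at $i$, too. \qed
\end{proof}

\subsection{Inserting loops}

An \emph{obstruction} is a triple $(z,u,v)$ of a finite word $z$ and traces
$u,v\in\R$ such that $zu\in L_0$, $zv\in L_1$, and every prime in
$\P(u)\cup\P(v)$ has an anchor in $z$.

\begin{lemma}\label{lem:pump}
Let $(z,u,v)$ be an obstruction and let $E$ be a monitor separating $L_0$
from $L_1$. Then $E$ is not quiescent. If $u$ and $v$ are finite, there is
a constant $c>0$, independent of $E$, such that for every $k$ some trace of
length $k$ has at least $k/c-c$ reports.
\end{lemma}

\begin{proof}
Let $W=\P(u)\cup\P(v)$. For $w\in W$ with least anchor $j$, put
$\lambda(w)=w_jd$, where $d$ is given by (A2). This trace has domain
$X=\dom(w_j)$. Write $s_j=(\partial_Xs_j)r$. No process of $X$ is involved
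in $r$, so
\begin{equation}\label{eq:loop}
 s_j\lambda(w)=(\partial_Xs_j)\,\lambda(w)\,r=(z\tr w)\,d\,r\equiv s_j .
\end{equation}

We build a trace $g$, initially empty, in stages $j=0,\dots,m$. Stage $j$
first appends $a_j$ to $g$, unless $j=0$. Then, as long as some $w\in W$
with least anchor $j$ satisfies $g\tr w_j\in E$, it appends $\lambda(w)$ to
$g$. By~\eqref{eq:loop} these steps maintain $g\equiv s_j$. Each appended
loop creates a new report, because $w_j$ is a prefix of $\lambda(w)$.

Suppose that all stages terminate. The result is a trace
$z'=\mu_0a_1\mu_1\cdots a_m\mu_m$ with $z'\equiv z$, where $\mu_j$ is the
product of the loops of stage $j$. Let $w\in W$ have least anchor $i$. For
$j>i$, Lemma~\ref{lem:disjoint} shows that $\dom(\mu_j)$ is disjoint from
$\dom(w_j)$. Hence $(a_j\mu_j)\tr w_j=a_j\tr w_j=w_{j-1}$. Starting from
$w_m=w$, we obtain
\[
 z'\tr w=(\mu_0a_1\cdots a_i\mu_i)\tr w_i .
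\]
This prime is not in $E$, since stage $i$ terminated.
By~\eqref{eq:primes}, $E(z'u)=E(z')=E(z'v)$. But $z'u\in L_0$ and
$z'v\in L_1$, a contradiction.

So some stage runs forever, and it builds an infinite trace with infinitely
many reports. This trace is a product of at most $m$ single letters and of
loops that each contain a reporting event. If $u$ and $v$ are finite, then
$W$ is finite, and the lengths of the loops have a bound $\Lambda$ that
does not depend on $E$. Linearize the product factor by factor. Its first
$k$ letters contain at least $(k-m)/\Lambda-1$ complete loops, so we can
take $c=\max(\Lambda,m+1)$. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For recognizable $L_0,L_1\subseteq\R$ the following are equivalent:
\begin{enumerate}
\item A Boolean combination of locally safety languages separates $L_0$
 from $L_1$.
\item A Boolean combination of prime-open sets separates $L_0$ from $L_1$.
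\item A quiescent monitor separates $L_0$ from $L_1$.
\item There is no obstruction.
\item The monitor $E_\equiv$, which has at most $q(2n^2+n+1)^n$ reports on
 each process, separates $L_0$ from $L_1$.
\end{enumerate}
These conditions are decidable. If they hold, a separator as in (1) can be
computed.
\end{theorem}

\begin{proof}
The implication $(1)\Rightarrow(2)$ is trivial, $(2)\Rightarrow(3)$ is
Lemma~\ref{lem:easy}, and $(3)\Rightarrow(4)$ is Lemma~\ref{lem:pump}.

For $(4)\Rightarrow(5)$, suppose that $x\in L_0$ and $y\in L_1$ satisfy
$E_\equiv(x)=E_\equiv(y)$. This set is finite by Lemma~\ref{lem:bound}. Let
$z$ be a linearization of its join, and write $x=zu$ and $y=zv$. For every
$w\in\P(u)\cup\P(v)$ the prime $z\tr w$ is repetitive. By
Lemma~\ref{lem:anchor}, $(z,u,v)$ is an obstruction.

Finally, apply Lemma~\ref{lem:msg} to $E_\equiv$. The map $\Msg$ partitions
$\R$ into finitely many classes, each of which is effectively a Boolean
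combination of locally safety languages. We can compute the union $K$ of
the classes that meet $L_0$. If (5) holds, then $K\cap L_1=\emptyset$. If
$K\cap L_1=\emptyset$, then (1) holds. This proves $(5)\Rightarrow(1)$ and
gives the decision procedure. \qed
\end{proof}

\begin{corollary}\label{cor:gap}
Let $L_0,L_1$ be disjoint recognizable languages of finite traces. Either a
bounded recognizable monitor separates them, or there is $c>0$ such that
every separating monitor has, for every $k$, at least $k/c-c$ reports on
some trace of length $k$.
\end{corollary}

\begin{proof}
If $E_\equiv$ does not separate, there is an obstruction $(z,u,v)$. Here
$u$ and $v$ are finite, so Lemma~\ref{lem:pump} applies. \qed
\end{proof}

The linear bound has the right order, since the monitor $\P$ separates any
two disjoint languages. Obstructions also give an efficient test. In the
next statement, an automaton has final states for finite words and a parity
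condition for infinite words.

\begin{proposition}\label{prop:ptime}
Fix the number of processes. Given $(\Sigma,\dom)$ and deterministic
automata for the linearizations of $L_0$ and $L_1$, the conditions of
Thm.~\ref{thm:main} can be decided in polynomial time.
\end{proposition}

\begin{proof}
Equivalence of deterministic parity automata is decidable in polynomial
time. So we can compute the classes $[t]$ of $\equiv$ and the action of
letters on them. Write $C\leadsto_XC'$ if some trace with domain included
in $X$ leads from the class $C$ to the class $C'$. Put
$\nu(t)=([\partial_Yt])_{Y\subseteq\Proc}$. This vector takes at most
$q^{2^n}$ values, and by~\eqref{eq:view} it can be updated letter by
letter.

Let $T(z)$ be the set of pairs $(Y,X)$ such that, for some $j$, we have
$X=\src(t_j,Y)$, condition (A1) holds for $X$ at $j$, and
$[\partial_Yz]\leadsto_X[\partial_Xs_j]$. If $Y=\dom(w)$ and
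$X=\src(t_j,Y)$, then $\partial_Xs_j\le\partial_Yz\le z\tr w$, and both
quotients have their domain in $X$. Hence $w$ has an anchor if and only if
\begin{equation}\label{eq:test}
 [z\tr w]\leadsto_X[\partial_{\dom(w)}z]\quad
 \text{for some pair }(\dom(w),X)\in T(z).
\end{equation}

We try all vectors $\nu$ and all sets $T$ of pairs, which are polynomially
many choices. First we test whether some word $z$ has $\nu(z)=\nu$ and
$T\subseteq T(z)$. A nondeterministic automaton of polynomial size does
this by storing $\nu(s_j)$, the pairs of $T$ witnessed so far, and a guess
of the map $\src(t_j,\cdot)$. Successive guesses are checked
against~\eqref{eq:view}, and the last one must be the identity.

Next we consider the traces whose primes all satisfy~\eqref{eq:test} with
$T$ in place of $T(z)$. They are accepted by a deterministic safety
automaton of polynomial size that depends only on $\nu$ and $T$. After
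reading $r$ it stores $\nu(zr)$ and $\src(r,\cdot)$. If the last letter
read is $a$, then the new prime $w$ has $\dom(w)=\src(r,\dom(a))$ and
$z\tr w=\partial_{\dom(a)}(zr)$, so the test can be evaluated. The
residuals $z^{-1}L_0$ and $z^{-1}L_1$ are determined by $\nu$. There is an
obstruction exactly when, for some $\nu$ and $T$, the first test succeeds
and the safety automaton accepts a trace from each of the two residuals.
\qed
\end{proof}

\section{Infinite traces}

For non-empty $\Gamma\subseteq\Proc$, the set $\R_\Gamma$ of~\cite{DM12}
consists of the traces with connected alphabet in which every process of
$\Gamma$ acts infinitely often and every event is below an event involving
$\Gamma$. The class $\mathrm{PF}_\sigma$ consists of the countable unions
of sets $K\cap\R_\Gamma$ with $K$ prime-closed, and $\mathrm{PG}_\delta$
consists of their complements in $\R_\Gamma$. The class
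$\mathrm{PG}_\delta\cap\mathrm{PF}_\sigma$ is the local counterpart of
$G_\delta\cap F_\sigma$ proposed there.

The set $\R_\Gamma$ is first-order definable. Applied to $L$ and
$\R_\Gamma\setminus L$, Thm.~\ref{thm:main} therefore decides whether a
recognizable $L\subseteq\R_\Gamma$ agrees on $\R_\Gamma$ with a Boolean
combination of locally safety languages. The Staiger--Wagner theorem
suggests that membership in $\mathrm{PG}_\delta\cap\mathrm{PF}_\sigma$
should be enough for this. It is not, even for a single race between two
processes.

\begin{proposition}\label{prop:sw}
For $\Gamma=\Proc=\{\alpha,\beta\}$ there is a first-order language $L$ in
$\mathrm{PG}_\delta\cap\mathrm{PF}_\sigma$ that no quiescent monitor
separates from $\R_\Gamma\setminus L$.
\end{proposition}

\begin{proof}
Let $\dom(a)=\{\alpha\}$, $\dom(b)=\dom(d)=\{\beta\}$ and
$\dom(c)=\{\alpha,\beta\}$. Let $L$ consist of the traces of $\R_\Gamma$ in
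which the first $a$, if there is one, is concurrent with no $b$.

Let $s\in\M$. In a trace $x\in\R_\Gamma$ each process has more events than
in $s$, so $s\le x$ holds exactly when all primes of $x$ are coherent with
$s$. Thus $s\R\cap\R_\Gamma$ is prime-closed relative to $\R_\Gamma$. The
set $\R_\Gamma\setminus L$ is a countable union of such sets. The language
$L$ is also a countable union of relatively prime-closed sets. One of them
consists of the traces without $a$. The others are indexed by the primes
$p=ta$ with no $a$ in $t$, and consist of the traces of
$p\R\cap\R_\Gamma$ whose primes with top $b$ are all comparable with $p$.
Hence $L\in\mathrm{PG}_\delta\cap\mathrm{PF}_\sigma$.

Let $E$ be quiescent. Start with $t=c$. As long as $tw\in E$ for some
$w\in b^+\cup d^+$, replace $t$ by $twc$. Each step adds a report, so the
procedure stops. Then $ta^\omega d^\omega\in L$ and
$ta^\omega b^\omega\in\R_\Gamma\setminus L$ have the same reports. \qed
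\end{proof}

\section{Safety languages}

We turn to finite unions of locally safety languages. By
Thm.~\ref{thm:zie}, such a union can be implemented by processes that agree
initially on one of finitely many deterministic asynchronous automata.

\begin{theorem}\label{thm:union}
Let $L_0,L_1\subseteq\R$ be recognizable. It is decidable whether a finite
union of prime-closed sets separates $L_0$ from $L_1$. If so, one can
compute a finite union of locally safety languages that separates them. In
particular, it is decidable whether a recognizable language is a finite
union of locally safety languages.
\end{theorem}

\begin{proof}
Prime-closed sets are closed under prefixes. We may therefore add to $L_0$
the finite prefixes of its traces, which keeps it recognizable. A
separating finite union implies the conditions of Thm.~\ref{thm:main}.
Conversely, assume these conditions and apply Lemma~\ref{lem:msg} to
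$E_\equiv$. For $x\in L_0$ put $K_x=\{y\mid\Msg(y)\subseteq\Msg(x)\}$.
These are finitely many computable locally safety languages, and they cover
$L_0$. Every $y\in K_x$ has the same messages as a finite prefix of $x$.
That prefix lies in $L_0$, so $y\notin L_1$. For the last claim take
$L_1=\R\setminus L_0$. \qed
\end{proof}

Whether one locally safety language suffices is decidable too, by computing
the prime closure~\cite[Sec.~3]{DM12}. The least number of languages,
however, cannot be computed. Our proof combines two known ideas. Gimbert
used concurrent primes to represent neighbouring points of a
grid~\cite{Gim22}. Two-colourability is undecidable for automatic graphs,
as shown by K\"ocher for arbitrary colourings (see~\cite{BFM23}) and by
Barcel\'o, Figueira and Morvan~\cite{BFM23} for regular ones. The new point
is to make coherence coincide exactly with adjacency, so that colourings
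become decompositions of a single language.

\begin{theorem}\label{thm:two}
The following problem is undecidable:
\begin{itemize}
\item Input: A distributed alphabet and three first-order locally safety
 languages, with union $L$.
\item Question: Is $L$ a union of two locally safety languages?
\end{itemize}
It is also undecidable whether $L$ is a Boolean combination of two
prime-open sets.
\end{theorem}

\begin{proof}
No decidable set contains all deterministic two-counter machines that
accept from empty counters and none of those that reject. This follows from
the same fact for Turing machines and the simulation in~\cite{Min67}. Take
such a machine. Each step depends on the state and on the zero tests, and
changes each counter by at most one. We add a third counter that is
incremented in every step. We may assume that the states form a disjoint
union $Q=Q_0\cup Q_1$, that every step switches between the two parts, that
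the initial state is in $Q_0$, and that the rejecting state is in $Q_1$.
Accepting and rejecting states have no outgoing step.

Let $G$ be the undirected graph on $V=(Q\times\N^3)\cup\{*\}$ that joins
each configuration to its successor, and joins $*$ to the initial
configuration and to all rejecting configurations. The sets
$Q_0\times\N^3$, $Q_1\times\N^3$ and $\{*\}$ form a $3$-colouring. If the
machine rejects, then its run and $*$ form an odd cycle.

Suppose that the machine accepts, and let $C$ be the component of the
initial configuration in $G-*$. By determinism, all configurations of $C$
lead to the same accepting configuration. So none of them is rejecting, and
$C$ is finite because the third counter bounds the length of these runs.
Give a configuration of $Q_i\times\N^3$ the colour $1-i$ if it is in $C$,
and the colour $i$ otherwise. All neighbours of $*$ get colour $1$, so
giving $*$ colour $0$ yields a $2$-colouring.

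We now encode $V$ by primes. The \emph{type} $\tau(v)$ of a configuration
$v$ consists of its state and, for each counter, the residue modulo $3$ and
the outcome of the zero test. We put $\tau(*)=*$. The letters are the types
and the symbols $b_{h,r}$ for $h\in\{1,2,3\}$ and
$r\in\mathbb{Z}/3\mathbb{Z}$. Exactly the following pairs are independent:
\begin{itemize}
\item $b_{h,r}$ and $b_{h',r'}$, for $h\ne h'$;
\item $b_{h,r+1}$ and any type in which counter $h$ has residue $r$;
\item $b_{h,r}$ and $*$;
\item $\tau(v)$ and $\tau(v')$, for every edge $\{v,v'\}$ of $G$.
\end{itemize}
This relation is irreflexive and can be computed from the machine. It is
induced by the distribution with one process for each dependent pair of
letters. Put $\beta_h(i)=b_{h,0}b_{h,1}\cdots b_{h,i}$, with second indices
modulo $3$. Put $\pi(*)=*$, and for a configuration $v$ with counter values
$i_1,i_2,i_3$ put
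\[
 \pi(v)=\beta_1(i_1)\,\beta_2(i_2)\,\beta_3(i_3)\,\tau(v).
\]
The traces $\pi(v)$ are pairwise distinct primes.

We claim that for $v\ne v'$ the primes $\pi(v)$ and $\pi(v')$ are coherent
if and only if $v$ and $v'$ are adjacent. Each of them contains just one
type letter. So in a common upper bound their tops are concurrent, and
$\tau(v),\tau(v')$ must be independent. If $v'=*$, this condition is also
sufficient, and the claim follows because adjacency to $*$ depends only on
the type.

Let $v,v'$ be configurations with counter values $i_h$ and $i'_h$. If they
are adjacent, then
$\bigl(\prod_h\beta_h(\max(i_h,i'_h))\bigr)\tau(v)\tau(v')$ is a common
upper bound. Conversely, take any common upper bound. If $i'_h\ge i_h+2$,
then the last event of $\beta_h(i_h+2)$ belongs to $\pi(v')$ but not to
$\pi(v)$, and its label depends on $\tau(v)$. It is then above the top of
$\pi(v)$ and below the top of $\pi(v')$, which is impossible. By symmetry,
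$|i_h-i'_h|\le1$ for all $h$. As the types are independent, they are the
types of some configuration and its successor, say in this order. So $v$
has a successor, with the state and the residues of $v'$. Its counters and
those of $v'$ are all within one of the counters of $v$, hence it equals
$v'$. This proves the claim.

For $U\subseteq V$ let $K_U$ be the set of traces whose primes all have the
form $\beta_h(i)$, or $\pi(v)$ with $v\in U$. This set is prime-closed. It
is effectively first-order definable if membership in $U$ depends only on
the type, up to a given finite set of exceptions. Indeed, the shape of
$\pi(v)$ is a condition on first, last and consecutive letters of each
counter. Let $L$ be the set of traces of $K_V$ with at most one type
letter. By the claim, $L=K_{U_1}\cup\dots\cup K_{U_k}$ for every colouring
$U_1,\dots,U_k$ of $G$. The $3$-colouring above provides the input. If the
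machine accepts, the $2$-colouring above shows that $L$ is a union of two
locally safety languages.

Finally, suppose that $L$ is a Boolean combination of prime-open sets
$O_1,O_2$, and put $A(x)=\{i\mid x\in O_i\}$. Then $A(x)$ determines
whether $x\in L$, and $A(x\sqcup y)=A(x)\cup A(y)$. For an edge $\{v,v'\}$,
both $\pi(v)$ and $\pi(v')$ are in $L$, while their join is not. So
$A(\pi(v))$ and $A(\pi(v'))$ are incomparable, that is, one is $\{1\}$ and
the other is $\{2\}$. Thus $G$ has no odd cycle, and the machine does not
reject. Both questions are therefore answered positively for accepting
machines and negatively for rejecting ones. \qed
\end{proof}

\section*{Conclusion}

For recognizable properties and recognizable assumptions on the system, a
monitor that eventually stops reporting can do no more than finitely many
finite-state alarms. One can decide whether such alarms exist and construct
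them, although the least number of alarms is not computable. We have not
determined the complexity of separation when the number of processes is
part of the input. In view of Example~\ref{ex:fo}, it would also be
interesting to decide separation by Boolean combinations of first-order
locally safety languages.

\end{document}
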